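# Sharp Worst-Case Leakage Exponents for DC Microgrids with Nested Nonlinear Control and Slow Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested DC microgrid controller of Skaga, Sadabadi and Bergna-Diaz uses a virtual leakage to enforce a monotonicity condition, on which its stability certificate rests. We determine how fast this leakage must grow with the number $n$ of generators. All generators use the same gains, and the outer loop is sufficiently slow. We take the worst case over electrical data with bounded rating ratio, weighted undirected communication graphs, and leakage references. With no leakage on the dual state and outer-loop damping ratio at least $1/\sqrt2$, the leakage required for global exponential stability is
$$n^{(2-\sqrt2)/4+o(1)}=n^{0.1464\ldots+o(1)},$$
whereas monotonicity requires order $\sqrt n$. The lower bound uses equally rated generators, one of them stiff and saturated, and gives instability however slow the outer loop is. Unit-weight binary trees already force order $n^{1/7}$. We also find the exponent for every damping ratio and every ratio below one of dual to primal leakage rate. Except at equality, one explicit inequality decides whether a size-independent leakage exists.

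## I. Introduction

A plug-and-play microgrid controller should remain stable when generators are added, without retuning. This is difficult when voltage limits must hold at all times. A converter at its voltage limit stops following its current reference and absorbs the current changes of the other units.

Abdolmaleki and Bergna-Diaz [1] proposed nested loops for voltage containment and current sharing. Skaga, Sadabadi and Bergna-Diaz [2] modified this controller and studied global exponential stability (G.E.S.) when its distributed loop is slow. Their certificate assumes that a steady-state map $\mathcal M$ is monotone. To enforce this, they add a virtual leakage, which they observe to degrade current sharing.

### A. Research Gap

The leakage in [2] is tuned numerically for four generators. It is left open whether one value serves networks of every size, and how much a better stability argument could save. The companion results treat other time-scale orderings: fast communication in [3], and a slow inner integrator with a modified controller in [4]. They also rely on tuned leakages.

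Size-dependent limitations are known for linear consensus with relative feedback [5] and for distributed integral control under noise [6]. Here there is no noise, and the linear outer loop is stable on every connected undirected graph. The obstruction comes from its interaction with saturation.

### B. Contributions

Let $B$ be the leakage, $\xi$ the damping ratio of the outer loop, and $r\in[0,1)$ the ratio of its dual and primal leakage rates. We give an explicit exponent $\gamma(\xi,r)<1/2$ and prove the following for common gains and a sufficiently slow outer loop.

1. A leakage of order $n^{\gamma+\epsilon}$ gives G.E.S. for every microgrid with bounded rating ratio, without monotonicity (Theorem 1).
2. If $\gamma>0$ and $n$ is large, every positive leakage up to order $n^{\gamma-\epsilon}$ leaves some microgrid unstable, for any fixed inner-loop gains (Theorem 2). The construction chooses the resistances, loads, communication weights and leakage reference.
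3. A size-independent leakage exists if $4\xi^2r>(1+r)^2$ (Theorem 3). None exists under the reverse strict inequality.

For $r=0$, the exponent is $\gamma=\frac12(1-\min\{\xi,1/\sqrt2\})$. The constant $1/\sqrt2=\sin(\pi/4)$ arises because a large leakage turns the slow consensus dynamics into a bi-Laplacian flow.

Several ingredients are known. Bi-Laplacian flows generally lack a maximum principle [7]. The angle $\arcsin|2/p-1|$ for symmetric Markov generators appears in [8], and our upper bound uses the functional calculus of [9]–[11]. Our test vectors adapt the classical dependence of $L^p$ spectra on $p$ under exponential volume growth [12].

Section II states the model. Sections III and IV prove the upper and lower bounds. Section V gives tuning guidelines, Section VI treats two cases, and Section VII concludes.

## II. System Modeling and Control Framework

We write $|\cdot|_p$ for the $\ell^p$ norm and its induced matrix norm, and $\|x\|_{p,T}=(\int_0^T|x|_p^p\,dt)^{1/p}$. The all-ones vector is $\mathbf 1$, and the unit vectors are $\mathbf e_j$. A scalar added to a matrix means a multiple of the identity. Positive constants $c,C$ may change between lines.

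### A. Dynamical Model of DC Microgrids

As in [2], the generator currents $I\in\mathbb R^n$, line currents $I^{\mathcal E}$ and bus voltages $V$ satisfy
$$
\begin{aligned}
L^{\mathcal G}\dot I&=u-\beta^{\mathcal G}V-R^{\mathcal G}I,\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V-R^{\mathcal E}I^{\mathcal E},\\
C^{\mathcal N}\dot V&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I-GV-I^{\rm cte}.
\end{aligned}\tag{1}
$$
The inductance, resistance, capacitance and conductance matrices are diagonal and positive definite. The matrix $\beta^{\mathcal E}$ is the line incidence matrix, and $\beta^{\mathcal G}$ attaches each generator to one bus. Put $\Lambda=\operatorname{diag}(1/I_i^{\rm rated})$, and let $\kappa$ be the ratio of the largest to the smallest rating.

### B. Nonlinear Nested Distributed Control Framework

The controller of [2], including all its leakages, is
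$$
\begin{aligned}
u_i&=\omega_1(v_i)-\Delta_2\tanh\big(k_p(\Lambda_iI_i-\lambda_i)\big),\\
\tau\dot v_i&=-\ell(v_i)+k_v\big(\sigma(\lambda_i)-\Lambda_iI_i\big),\\
\tau_p\dot\lambda&=\Lambda I-\sigma(\lambda)-\mathcal L\zeta-k\mathcal L\lambda-B(\lambda-\lambda^*),\\
\tau_d\dot\zeta&=\mathcal L\lambda-B_\zeta\zeta,
\end{aligned}\tag{2}
$$
where $\omega_1(v)=V^*+\Delta_1\tanh(v/\Delta_1)$ and $\sigma(\lambda)=\mathcal K_I+\Delta_I\tanh(\lambda/\Delta_I)$.

**Assumption 1** *(Communication).* $\mathcal L$ is the Laplacian of a connected undirected graph with positive edge weights.

**Assumption 2** *(Common Gains).* All generators use the same gains. We allow $\Delta_2,k_p,B_\zeta\ge0$. The other gains and time constants are positive, and $V^*>\Delta_1+\Delta_2$. The inner leakage is $C^1$, with $\ell(0)=0$ and $0<\ell_0\le\ell'\le\ell_1$.

The choice $\ell(v)=\rho(v)v+\mathcal B_vv$ in [2] qualifies: its $\rho$ is positive, bounded, even and increasing in $|v|$, and $v\rho'(v)$ is bounded.

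We fix $k$, the ratio $\tau_d/\tau_p$, and
$$
\xi=\frac k2\sqrt{\frac{\tau_d}{\tau_p}},\qquad r=\frac{B_\zeta/\tau_d}{B/\tau_p}\in[0,1].
$$
If $r=0$, then $\mathbf 1^\top\zeta$ is conserved and affects no other state, so we set it to zero.

A *microgrid* specifies the data in (1), the ratings, the communication graph and $\lambda^*\in\mathbb R^n$. We call it:

- *stable under slow communication* if it has a G.E.S. equilibrium for all sufficiently large $\tau_p$;
- *unstable under slow communication* if the Jacobian at an equilibrium has an eigenvalue with positive real part for all sufficiently large $\tau_p$.

The required $\tau_p$ may depend on the microgrid.

Use slow time $t/\tau_p$, and set $A=\sqrt{\tau_p/\tau_d}\,\mathcal L$ and $z=\sqrt{\tau_d/\tau_p}\,\zeta$. The outer loop becomes
$$
\lambda'=-B\lambda-2\xi A\lambda-Az+e,\qquad z'=A\lambda-rBz,\tag{3}
$$
with input $e=\Lambda I-\sigma(\lambda)+B\lambda^*$. Its transfer matrix from $e$ to $\lambda$ is $B^{-1}m(s/B,A/B)$, where
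$$
m(s,\mu)=\frac{s+r}{P(s,\mu)},\qquad P(s,\mu)=(s+r)(s+1+2\xi\mu)+\mu^2.\tag{4}
$$
Let $\Gamma_p$ be its induced gain in the norm $\|\cdot\|_{p,\infty}$.

The matrices $e^{-tA}$ are doubly stochastic, so they contract every $\ell^p$. In particular,
$$
|(A+a)^{-1}|_1\le1/\operatorname{Re}a\qquad(\operatorname{Re}a>0).\tag{5}
$$

## III. System Steady State and Stability Analysis

### A. Quasi-Steady State

**Lemma 1** *(Size-Independent Sensitivity).* For each frozen $\lambda$, the fast states $(I,I^{\mathcal E},V,v)$ have a unique equilibrium $h(\lambda)$. The map $h$ is $C^1$ and globally Lipschitz. The map $\mathcal M(\lambda)=\sigma(\lambda)-\Lambda h^I(\lambda)$ is bounded, and
$$|\nabla\mathcal M(\lambda)|_1\le1+\kappa.$$

*Proof.* In electrical steady state, $I=Yu+I_0$, where
$$
Y^{-1}=R^{\mathcal G}+\beta^{\mathcal G}\big(G+\beta^{\mathcal E\top}(R^{\mathcal E})^{-1}\beta^{\mathcal E}\big)^{-1}\beta^{\mathcal G\top}\succ0.
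$$
Apply unit voltage at one generator and zero at the others, with $I^{\rm cte}=0$. By the maximum principle, all bus voltages lie in $[0,1]$. Thus $Y$ has nonpositive off-diagonal entries and nonnegative column sums.

Substituting $v_i=\ell^{-1}(k_v(\sigma(\lambda_i)-\Lambda_iI_i))$ gives $u_i=U_i(\lambda_i,I_i)$. Put
$$
W_i=\frac{k_v\omega_1'(v_i)}{\ell'(v_i)},\qquad
\Pi_i=\Delta_2k_p\operatorname{sech}^2\big(k_p(\Lambda_iI_i-\lambda_i)\big),
$$
$$
Z_i=\Lambda_i(W_i+\Pi_i)>0,\qquad
D_i=\frac{W_i\sigma'(\lambda_i)+\Pi_i}{W_i+\Pi_i}\in[\sigma'(\lambda_i),1].
$$
With the corresponding diagonal matrices, $\mathrm du=Z(\Lambda^{-1}D\,\mathrm d\lambda-\mathrm dI)$. Hence $I\mapsto Y^{-1}I-U(\lambda,I)$ is strongly monotone, which gives a unique $C^1$ solution. Differentiation yields
$$
\nabla\mathcal M=\operatorname{diag}(\sigma')-D+\Lambda S\Lambda^{-1}D,\qquad S=(1+YZ)^{-1}.\tag{6}
$$
The matrix $1+YZ$ is column diagonally dominant with margin at least one. Therefore $|S|_1\le1$, and the stated bound follows.

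Thus $h^I$ is Lipschitz, and the other components of $h$ are Lipschitz functions of $(\lambda,h^I)$. Finally, $u$ is bounded, so $\mathcal M$ is bounded. ∎

### B. The Stability Angle of the Outer Loop

Define
$$
\begin{aligned}
\Phi(x)&=(1+r-2\xi^2r)^2+4(1-\xi^2)(x+\xi r)^2,\\
\Psi(x)&=(1+r+2\xi x)^2(x^2+2\xi rx+r).
\end{aligned}
$$
The angle $\phi\in(0,\pi/2]$ and exponent $\gamma$ are given by
$$
\cot^2\phi=\sup_{x>0}\frac{x^2\Phi(x)}{\Psi(x)},\qquad \gamma=\frac{1-\sin\phi}{2}.\tag{7}
$$
The limits at $0$ and $\infty$ show that the supremum is finite and nonnegative.

**Lemma 2** *(Stability Angle).*

(a) If $\mu\ne0$ and $|\arg\mu|<\phi$, both roots of $P(\cdot,\mu)$ have negative real part.

(b) For each $\psi\in(\phi,\pi/2)$, some $\mu$ with $\arg\mu=\psi$ gives a root with positive real part.

(c) $\gamma>0$ if and only if $4\xi^2r<(1+r)^2$.

(d) If $r=0$, then $\sin\phi=\min\{\xi,1/\sqrt2\}$.

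*Proof.* The roots of $s^2+(a_1+ib_1)s+a_2+ib_2$ satisfy
$$
a_1^2a_2+a_1b_1b_2-b_2^2=\operatorname{Re}s_1\,\operatorname{Re}s_2\,|s_1+\bar s_2|^2.
$$
For $P(\cdot,x+iy)$ with $x>0$, we have $a_1>0$, and the left side equals $\Psi(x)-y^2\Phi(x)$. This proves (a) and (b).

Next, $\Phi(0)=(1+r)^2-4\xi^2r$. If this is positive, so is the supremum. Otherwise $\xi\ge1$, so $\Phi$ is nonincreasing and the supremum is zero. This proves (c).

For $r=0$, put $t=2\xi x$. The quotient in (7) becomes $(1+(\xi^{-2}-1)t^2)/(1+t)^2$, with supremum $\max\{1,\xi^{-2}-1\}$. This proves (d). ∎

### C. Singular Perturbation and Small-Gain Analysis

**Lemma 3** *(Global Small-Gain Criterion).* If $(1+\kappa)n^{1-1/p}\Gamma_p<1$ for some $p\in[1,2]$, the microgrid is stable under slow communication.

*Proof.* Constants here may depend on the microgrid, but not on large $\tau_p$.

The state matrix $F$ of (3) is Hurwitz. This follows from Lemma 2(a) on the nonconstant modes and directly on the constant mode. Since $\mathcal M$ is bounded, Brouwer's theorem gives a fixed point of
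$$(\lambda,z)\mapsto-F^{-1}(B\lambda^*-\mathcal M(\lambda),0).$$
This defines an equilibrium. Let $x$ be the deviation of $(\lambda,z)$ from it. Let $y=(y_f,y_v)$ be the deviation of the electrical and inner-loop states from $h(\lambda)$.

Put $\mathcal Q=\operatorname{diag}(L^{\mathcal G},L^{\mathcal E},C^{\mathcal N})$ and $\mathcal P=\operatorname{diag}(R^{\mathcal G},R^{\mathcal E},G)$. We add a quadratic term to the energy function of [2]:
$$
\mathcal V=\tfrac12y_f^\top\mathcal Qy_f+\sum_i\frac{\tau}{k_v\Lambda_i}\int_{h_i^v}^{v_i}\big(\omega_1(\eta)-\omega_1(h_i^v)\big)d\eta+\tfrac12\delta\tau|y_v|_2^2.
$$
For frozen $\lambda$, the cross terms involving $\omega_1$ cancel. Monotonicity of $\ell$, $\omega_1$ and $\tanh$ gives, for small $\delta>0$,
$$
\dot{\mathcal V}\le-y_f^\top\mathcal Py_f-\delta\ell_0|y_v|_2^2-\delta k_vy_v^\top\Lambda(I-h^I)\le-c|y|^2.\tag{8}
$$
Also $c|y|^2\le\mathcal V\le C|y|^2$. At fixed fast states, $|\partial_\lambda\mathcal V|\le C|y|$ because $h$ is Lipschitz. In slow time, therefore,
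$$\mathcal V'\le-c\tau_p|y|^2+C|y|(|x|+|y|).$$
For large $\tau_p$, comparison applied to $\sqrt{\mathcal V}$ gives
$$
|y(t)|\le Ce^{-c\tau_pt}|y(0)|+C\int_0^te^{-c\tau_p(t-t')}|x(t')|\,dt'.\tag{9}
$$
Thus $\|y\|_{p,T}\le C|y(0)|+C\tau_p^{-1}\|x\|_{p,T}$.

The slow states satisfy $x'=Fx+(\tilde e,0)$. Lemma 1 and $|\cdot|_p\le|\cdot|_1\le n^{1-1/p}|\cdot|_p$ give
$$|\tilde e|_p\le(1+\kappa)n^{1-1/p}|\lambda-\bar\lambda|_p+C|y|.$$
The hypothesis bounds $\|\lambda-\bar\lambda\|_{p,T}$, and hence $\|x\|_{p,T}$, by $C|x(0)|+C\|y\|_{p,T}$.

For large $\tau_p$, these estimates show that $X=(x,y)$ satisfies $\|X\|_{p,\infty}\le C|X(0)|$. Variation of constants and (9) then give $\sup_t|X(t)|\le C|X(0)|$. By time invariance,
$$T|X(T)|^p\le C\int_0^T|X(t)|^p\,dt\le C|X(0)|^p.$$
Hence $|X|$ halves over a fixed time interval, as in Datko's classical argument. Since $h$ is Lipschitz, this is G.E.S. in the original coordinates. ∎

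We use three published results. Let $1<p<\infty$ and $\Sigma_\psi=\{\mu\ne0:|\arg\mu|<\psi\}$. Let $\mathcal A$ be injective, nonnegative and self-adjoint on $\ell^2(\mathbb N)$, with $e^{-t\mathcal A}$ contractive on every $\ell^q$.

- By [9, Thm. 1], $\mathcal A$ has a bounded $H^\infty(\Sigma_\psi)$ calculus on $\ell^p$ for every $\psi>\arcsin|2/p-1|$.
- By [10, Thm. 5.3], $\{f(\mathcal A):\|f\|_{H^\infty(\Sigma_\psi)}\le1\}$ is then R-bounded (Rademacher-bounded) for every such $\psi$, since $\ell^p$ has Pisier's property $(\alpha)$.
- By [11, Thm. 3.4], a $C^1$ operator function $M$ on $\mathbb R\setminus\{0\}$ is a bounded Fourier multiplier on $L^p(\mathbb R;\ell^p)$ if $\{M(\omega)\}$ and $\{\omega M'(\omega)\}$ are R-bounded.

**Theorem 1** *(Sufficient Leakage).* Let Assumptions 1 and 2 hold. For every $\epsilon>0$ there is $C=C(\xi,r,\epsilon)$ such that every $n$-generator microgrid with
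$$B\ge C(1+\kappa)n^{\gamma+\epsilon}$$
is stable under slow communication.

*Proof.* Choose $p\in(1,2)$ with $\gamma<1-1/p\le\gamma+\epsilon$. Then choose $\psi$ with $\arcsin(2/p-1)<\psi<\phi$.

Let $s=i\omega\ne0$. By Lemma 2(a), each root $\mu_j$ of $P(s,\cdot)$ lies outside $\Sigma_\phi$. For $\mu\in\Sigma_\psi$, it follows that $|\mu-\mu_j|\ge c(|\mu|+|\mu_j|)$. Using the sum and product of the roots,
$$|P|\ge c\big(|\mu|^2+2\xi|\mu||s+r|+|s+r||s+1|\big).$$
Moreover,
$$|s\,\partial_sP|\le2|s+r||s+1|+2\xi|\mu||s+r|\le C|P|.$$
Consequently $|m|+|s\,\partial_sm|\le C$, uniformly in $\omega$ and $\mu\in\Sigma_\psi$.

Let $\mathcal A$ be the direct sum of all matrices $A_0+\eta$, where $A_0$ is a finite Laplacian with rational weights and $\eta>0$ is rational. The three cited results make $m(i\omega,\mathcal A)$ a bounded multiplier, and every summand inherits the same bound. Approximation, Plancherel's theorem and Fatou's lemma extend this bound to every finite Laplacian.

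Rescaling time does not change the gain, so $\Gamma_p\le C/B$ for all graphs. Apply Lemma 3. ∎

## IV. A Matching Lower Bound

Fix any inner-loop gains satisfying Assumption 2. We use equal ratings and per-unit currents, so $\Lambda=1$. Constants in this section do not depend on $n$, $B$ or the graph.

### A. A Star with One Saturated Generator

Give each generator its own bus. Choose a hub $o$ and numbers $w_j\in[1/4,3/4]$ for $j\ne o$. Put $w_o=1$, $g=\mathcal K_I/V^*$ and $R=\Delta_1/(2\mathcal K_I)$.

- Leaf $j$ has generator resistance $R$, load conductance $g(1-w_j)$, and a line of conductance $gw_j$ to the hub.
- The hub has generator resistance $n^{-3}$ and load conductance $g$.

Inductances and capacitances are arbitrary. We prescribe an equilibrium with $\bar\lambda=\bar\zeta=0$ and
$$
\bar v_j=0,\quad\bar I_j=\mathcal K_I\quad(j\ne o),\qquad
\bar v_o=-C_0\log n,\quad\bar I_o=\mathcal K_I-\ell(\bar v_o)/k_v.
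$$
Since $\ell'\ge\ell_0$, a sufficiently large constant $C_0$ gives $Z_o\le n^{-3}$ for large $n$. All leaves have the same constant slope $Z_j=Z_*$.

The voltages $\bar V_i=\bar u_i-R_i^{\mathcal G}\bar I_i$ satisfy $0<\bar V_o<\bar V_j<V^*$ for large $n$. Kirchhoff's law holds with the positive loads
$$
I_j^{\rm cte}=\mathcal K_I-g\bar V_j+gw_j\bar V_o,\qquad
I_o^{\rm cte}=\bar I_o-g\bar V_o+\sum_{j\ne o}gw_j(\bar V_j-\bar V_o).
$$
The outer loop is at rest for $\lambda^*=-(\bar I_o-\mathcal K_I)\mathbf e_o/B$. If $r=0$, we may instead give all generators the mean of this reference. A change of $\bar\zeta$ absorbs the difference and leaves the Jacobian unchanged.

Put $q=(R+1/g)/(Z_*+R+1/g)\in(0,1)$. We claim that
$$
\nabla\mathcal M(0)=q+(1-q)\mathbf e_ow^\top+E(w),\qquad|E(w)|_2\le Cn^{-3/2},\tag{10}
$$
with $E$ continuous.

Indeed, $\sigma'=D_i=1$ at $\lambda=0$. Let $x,\iota,\upsilon$ be first-order steady-state changes of $\lambda,I,V_o$. Eliminating the leaf voltages gives
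$$
\begin{aligned}
(Z_*+R+1/g)\iota_j&=Z_*x_j-w_j\upsilon\qquad(j\ne o),\\
(Z_o+n^{-3})\iota_o&=Z_ox_o-\upsilon,\\
\iota_o&=g\Big(1+\sum_{j\ne o}w_j(1-w_j)\Big)\upsilon-\sum_{j\ne o}w_j\iota_j.
\end{aligned}
$$
Thus $\iota_o=\hat g\upsilon-(1-q)\sum_{j\ne o}w_jx_j$ with $0<\hat g\le Cn$. The second equation now gives $|\upsilon|\le2n^{-3}|x|_1$. Since $\nabla\mathcal M(0)x=x-\iota$, (10) follows.

### B. An Instability Criterion

**Lemma 4** *(Eigenvalue Placement).* For $\psi\in(0,\pi/2)$ there are $C_1,n_0$ with the following property. Put $b=B+q$. Suppose $n\ge n_0$, $\arg\mu=\psi$, $\operatorname{Re}s>0$, and
$$
(s+rB)(s+b+2\xi\mu)+\mu^2=0,\tag{11}
$$
$$
|\mu(A-\mu)^{-1}|_1\ge C_1(1+B+|s|).\tag{12}
$$
Then some star of Section IV-A, with communication matrix $A$, is unstable under slow communication.

*Proof.* Choose $o$ so that $f=\mu(A-\mu)^{-1}\mathbf e_o$ is a column of largest $\ell^1$ norm. Symmetry of $A$ gives $|f_o|\le1/\sin\psi$.

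*Step 1: the entries of $f$ are spread in phase.* For any $\alpha$, write $e^{i\alpha}f=f_R+if_I$. With $\hat A=A/|\mu|$,
$$
\hat Af_R=\cos\psi\,f_R-\sin\psi\,f_I+a_R,\qquad
\hat Af_I=\sin\psi\,f_R+\cos\psi\,f_I+a_I,
$$
where $|a_R|_1,|a_I|_1\le1$. Let $T=(1+\hat A)^{-1}$. By (5), $|T|_1\le1$ and $|T\hat A|_1\le2$. The second equation gives
$$\sin\psi\,|Tf_R|_1\le3|f_I|_1+1.$$
The first equation and $f_R=T(1+\hat A)f_R$ give $|f_R|_1\le2|Tf_R|_1+|f_I|_1+1$. Hence
$$
|\operatorname{Im}(e^{i\alpha}f)|_1\ge c|f|_1-C\quad\text{for every }\alpha.\tag{13}
$$

*Step 2: the available loop gains cover a disc.* Put
$$K=s+b+2\xi A+\frac{A^2}{s+rB},\qquad d=K^{-1}\mathbf e_o.$$
The matrix $K$ is normal, and its eigenvalues have real part at least $q$. Also $\mathbf 1^\top K=(s+b)\mathbf 1^\top$. Thus $|K^{-1}|_2$, $|d_o|$ and $|\mathbf 1^\top d|$ are at most $1/q$.

The other root of (11) is $\mu'=-2\xi(s+rB)-\mu$, so $\operatorname{Re}\mu'\le-|\mu|\cos\psi$. Partial fractions give
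$$
d=\theta(f-f'),\qquad f'=\mu(A-\mu')^{-1}\mathbf e_o,\qquad
\theta=\frac{\mu'}{(s+b)(\mu-\mu')}.
$$
Here $|f'|_1\le1/\cos\psi$ by (5), and $|\theta|\ge c/|s+b|$.

Consider the compact convex set
$$\mathcal Z=\{t^\top d:\ t\in\mathbb R^n,\ t_o=0,\ |t|_\infty\le1/8\}\subset\mathbb C.$$
By (13), its support function is at least $\frac18|\theta|(c|f|_1-C)$ in every direction. For large $C_1$, it therefore contains the disc about zero of radius $R_0=(1-q)^{-1}+q^{-1}+1$. Choose admissible vectors $t^{(1)},t^{(2)}$ representing $R_0$ and $iR_0$.

*Step 3: choice of the loads and lines.* For complex $|\omega|\le1$, set
$$w=\tfrac12\mathbf 1+\tfrac12\mathbf e_o+(\operatorname{Re}\omega)t^{(1)}+(\operatorname{Im}\omega)t^{(2)}.$$
This is an allowed choice of $w$. The number $s$ is an eigenvalue of the reduced linearization if $K+E+(1-q)\mathbf e_ow^\top$ is singular. For large $n$, $K+E$ is invertible, and singularity is equivalent to
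$$
R_0\,\omega=-\frac1{1-q}-\frac{\mathbf 1^\top d+d_o}{2}-w^\top\big[(K+E)^{-1}-K^{-1}\big]\mathbf e_o.
$$
The last term is $O(1/n)$ by (10). The right side is therefore continuous in $\omega$ and has modulus at most $R_0$. Brouwer's theorem gives a solution.

*Step 4: the full system.* In slow time, its Jacobian has blocks $J_{11},J_{12},\tau_pJ_{21},\tau_pJ_{22}$, where $J_{22}$ is Hurwitz by (8). As $\tau_p\to\infty$, the function
$$\varsigma\mapsto\det\big(\varsigma-J_{11}-J_{12}(\varsigma/\tau_p-J_{22})^{-1}J_{21}\big)$$
converges locally uniformly to the reduced characteristic polynomial. By Rouché's theorem, an eigenvalue of the full Jacobian converges to $s$. ∎

### C. The Extremal Communication Graph

**Theorem 2** *(Necessary Leakage).* Let Assumption 2 hold, with $0\le r<1$ and $0<\epsilon<\gamma$. There is a constant $C$, independent of $n$ and $B$, with the following property. Whenever $B>0$ and
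$$n^{\gamma-\epsilon}\ge C(1+B),$$
some $n$-generator microgrid is unstable under slow communication. It has equal ratings, positive loads, a star electrical network and a weighted path as communication graph.

*Proof.* Choose $\psi\in(\phi,\pi/2)$ with $(1-\sin\psi)/2=\gamma-\epsilon$. Put
$$\nu=\tfrac12(1-ie^{i\psi}),\qquad\mu_*=\nu(1-\nu)=\tfrac12\cos\psi\,e^{i\psi}.$$
Then $\operatorname{Re}\nu=1-(\gamma-\epsilon)\in(1/2,1)$.

Let $A_0$ be the Laplacian of the path whose edge $(j,j+1)$ has weight $j^2$. For $a\in\{\nu,1-\nu\}$, Taylor expansion gives
$$
j^2\big(j^{-a}-(j+1)^{-a}\big)+(j-1)^2\big(j^{-a}-(j-1)^{-a}\big)
=\mu_*j^{-a}+O(j^{-1-\operatorname{Re}a}).
$$
Both error sequences are summable.

Set $x_j=j^{-\nu}-c_nj^{\nu-1}$, choosing $c_n$ so that $x_{n+1}=x_n$. This enforces the boundary condition at vertex $n$, and
$$c_n=\frac{\nu}{1-\nu}n^{1-2\nu}\big(1+O(1/n)\big).$$
Since $c_n$ is bounded, $|(A_0-\mu_*)x|_1\le C$. For $n/2\le j\le n$,
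$$n^\nu x_j=(j/n)^{-\nu}-\frac{\nu}{1-\nu}(j/n)^{\nu-1}+O(1/n).$$
The limiting function is not identically zero, so $|x|_1\ge cn^{1-\operatorname{Re}\nu}$ for large $n$. Therefore
$$|\mu_*(A_0-\mu_*)^{-1}|_1\ge cn^{\gamma-\epsilon}.$$

By Lemma 2(b), choose $s_0,\mu_0$ with $P(s_0,\mu_0)=0$, $\operatorname{Re}s_0>0$ and $\arg\mu_0=\psi$. Set
$$
\vartheta=B+\frac q{1-r},\qquad
\mu=\vartheta\mu_0,\qquad
s=\vartheta s_0+\frac{rq}{1-r},\qquad
A=\frac{|\mu|}{|\mu_*|}A_0.
$$
Then $s+rB=\vartheta(s_0+r)$ and $s+b=\vartheta(s_0+1)$, so (11) holds. Also $\operatorname{Re}s>0$ and $|s|=O(1+B)$. The hypothesis gives (12) and $n\ge n_0$ when its constant is large enough. Apply Lemma 4. ∎

## V. Practical Guidelines for G.E.S. Guarantees

By Lemma 2(c) and Theorem 2, no leakage serves all sizes if $r<1$ and $4\xi^2r<(1+r)^2$. The opposite strict inequality gives an explicit tuning rule.

**Theorem 3** *(Size-Independent Tuning).* Let Assumptions 1 and 2 hold, and suppose $4\xi^2r>(1+r)^2$. Put $\delta=2\sqrt{\xi^2-1}$, $\eta=(1-r)/\delta$ and $\chi=r-\eta^2>0$. Every microgrid with
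$$
B>(1+\kappa)\frac{2}{\delta\chi}\Big(\frac{\xi r^2}{\chi}+\eta\Big)\tag{14}
$$
is stable under slow communication. For $r=1$, this reads $B>(1+\kappa)\xi/\sqrt{\xi^2-1}$.

*Proof.* The hypothesis implies $\xi>1$ and $\chi=(4\xi^2r-(1+r)^2)/\delta^2>0$. Set
$$
a=\xi+\delta/2,\qquad d_1=\frac{a-r/a}{\delta},\qquad d_2=\frac{ar-1/a}{\delta}.
$$
Then $d_1>0$, $d_1d_2=\chi$ and $ad_2+d_1/a=2\xi r$. With $P_1=s+d_1+a\mu$ and $P_2=s+d_2+\mu/a$, expansion gives
$$
P=P_1P_2+\eta^2,\qquad
m=\frac1\delta\Big[\Big(\frac a{P_1}-\frac1{aP_2}\Big)\Big(1-\frac{\eta^2}{P}\Big)+\frac{2\eta}{P}\Big].
$$
Substitute a Laplacian for $\mu$. Contractivity shows that $1/P_j$ has gain at most $1/d_j$ in $\|\cdot\|_{1,\infty}$. The Laplace transform of the Bessel function $J_0$ gives
$$
\frac1P=\int_0^\infty\!\!\int_0^\infty e^{-t_1P_1-t_2P_2}J_0\big(2\eta\sqrt{t_1t_2}\big)\,dt_1dt_2.
$$
Each exponential is a time delay, times an $\ell^1$ contraction, times $e^{-d_1t_1-d_2t_2}$. Since $|J_0|\le1$, the gain of $1/P$ is at most $1/\chi$. Hence
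$$B\Gamma_1\le\frac1\delta\Big[\frac{2\xi r}{\chi}\cdot\frac r\chi+\frac{2\eta}{\chi}\Big].$$
Apply Lemma 3 with $p=1$. ∎

**Remark 1** *(Cost of Monotonicity).* The certificate of [2] requires the symmetric part of $\nabla\mathcal M+B$ to be positive definite. In (10), take $w_j=1/2$ for $j\ne o$ and test with $\mathbf e_o-(n-1)^{-1/2}\sum_{j\ne o}\mathbf e_j$. This forces $B\ge\frac14(1-q)\sqrt n-O(1)$. Conversely, $B>(1+\kappa)\sqrt n$ suffices by Lemma 1. Monotonicity thus has worst-case exponent exactly $1/2$, which always exceeds $\gamma$.

**Remark 2** *(Role of the Stiff Generator).* Our hub has resistance $n^{-3}$ and carries $O(\log n)$ per-unit current. Some stiffness is unavoidable. Suppose $\max_iZ_i/\min_iR_i^{\mathcal G}\le N$ at all operating points. For $\iota=(1-S)x$,
$$\iota^\top Y^{-1}\iota=\iota^\top Z(x-\iota)\le\tfrac14x^\top Zx,$$
so $|1-S|_2\le\sqrt N/2$. Equation (6) and Riesz–Thorin interpolation give $|\nabla\mathcal M|_p\le(1+\kappa)(1+N)^{1-1/p}$. Theorem 1 therefore also holds with $\min\{n,1+N\}$ in place of $n$.

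**Remark 3** *(Current Sharing).* If $B_\zeta=0$, the equilibrium value of $\lambda$ is common to all generators. Its distance from the mean reference is the absolute mean current mismatch divided by $B$, so a large leakage limits its ability to follow the load. Theorem 3 avoids a growing leakage, but it gives $\mathcal L\bar\lambda=B_\zeta\bar\zeta$, and consensus is generally inexact.

## VI. Case Studies

### A. Case Study 1: Unit-Weight Binary Trees

Nearly the full exponent survives with unit weights and at most three neighbors per generator.

**Theorem 4** *(Binary Trees).* Let Assumption 2 hold with $B_\zeta=0$. There are $B_0,C$ with the following property. If $B\ge B_0$ and $n=2^{H+1}-1\ge CB^7$, some star microgrid communicating over the unit-weight complete binary tree of depth $H$ is unstable under slow communication.

*Proof.* Let $|\varrho|=2^{-6/7}$ and $\mu_*=3-2\varrho-1/\varrho$. Then $\operatorname{Re}\mu_*\ge3-2^{1/7}-2^{6/7}>0$. Choosing the phase of $\varrho$ to maximize $\operatorname{Im}\mu_*-\operatorname{Re}\mu_*$ gives
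$$\operatorname{Im}\mu_*-\operatorname{Re}\mu_*=\sqrt{2^{9/7}+2^{19/7}}-3>0,$$
because $2^{9/7}>2.438$ and $2^{19/7}>6.5626$. Thus $\pi/4<\arg\mu_*<\pi/2$.

Put $\tilde\varrho=1/(2\varrho)$, and give each vertex at depth $j$ the value
$$x_j=(\tilde\varrho-1)\varrho^{\,j-H}-(\varrho-1)\tilde\varrho^{\,j-H}.$$
Then $3x_j-x_{j-1}-2x_{j+1}=\mu_*x_j$ and $x_{H+1}=x_H=\tilde\varrho-\varrho\ne0$. Hence $(\mathcal L-\mu_*)x$ is supported at the root and has norm $O(|\varrho|^{-H})$. The leaves give $|x|_1\ge c2^H$. Therefore
$$|(\mathcal L-\mu_*)^{-1}|_1\ge cn^{1/7}.$$

Take $\mu=\sqrt{\tau_p/\tau_d}\,\mu_*$. Equation (11) has a root $s=-\mu^2/b+O(b^{-2})$. Its real part is positive for large $B$, since $\operatorname{Re}\mu^2<0$. Apply Lemma 4. ∎

### B. Case Study 2: The Published Tuning

The four-generator simulations in [2] use $k=10$ and $\tau_p=\tau_d$, so $\xi=5$.

- With $B_\zeta=0$, the sharp exponent is $(2-\sqrt2)/4\approx0.1464$. Binary trees give at least $1/7\approx0.1429$.
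- The inequality of Theorem 3 becomes $B_\zeta/B>49-20\sqrt6\approx0.0102$.
- Scheme 5 of [2] has $B=0.2$ and $B_\zeta=10^{-3}$, so $r=0.005$. By Theorem 2, these leakages leave some sufficiently large microgrid unstable under slow communication.
- By (14), $B=B_\zeta=4.1$ gives stability under slow communication for every microgrid with rating ratio at most three, the ratio in those simulations.

Our unstable examples violate the monotonicity assumption of [2], so they contradict neither its conditional certificate nor its simulations.

## VII. Conclusion and Further Work

For common gains and slow communication, we have found the worst-case growth exponent of the stabilizing leakage for every damping ratio and every fixed $r\in[0,1)$. Without dual leakage and with $\xi\ge1/\sqrt2$, the exponent $1/2$ required by monotonicity can be lowered to $(2-\sqrt2)/4$, and no further. A size-independent tuning requires enough leakage on the dual state.

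The lower bounds are asymptotic, and we have not determined the smallest unstable network. Also open are the subpolynomial factors, the existence of a size-independent leakage when $4\xi^2r=(1+r)^2$, and the growth of the required time-scale separation.
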